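# How Many Edges of a Network Are Visible to Information Cascades?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge affects the infection times in a network only when it is faster than every detour between its endpoints. We call such an edge visible, and ask how many visible edges a network on $n$ vertices can have. Suppose that the edge delays are independent, with a continuous distribution function $F$ satisfying $0<F'(0)<\infty$. We prove that the maximum over all graphs of the expected number of visible edges is
$$\Big(\frac{\kappa}{2}+o(1)\Big)\,n\ln n,\qquad \kappa=\sup_{t>0}\frac{F(t)}{tF'(0)}.$$
The upper bound persists when each edge has its own arbitrary speed. The complete graph is asymptotically extremal if and only if $\kappa=1$. For exponential delays, the bound $(\frac12+o(1))n\ln n$ also holds with high probability on every graph, which was previously known under degree and expansion conditions. As consequences, almost every edge is hard to detect in any network whose average degree is much larger than $\ln n$, and mean propagation times obey a sharp analogue of Foster's theorem.

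**Index Terms.** Network topology inference, information cascades, first-passage percolation, essential subgraph, spanners.

## I. Introduction

The links along which information or disease spreads often have to be inferred from infection times. This problem has been studied for known families of delay distributions [1], [2], and by Ji, Tang, Tay and Chong [3] when only some moments are known. In [3, Example 2], the authors point out an obstruction. If two vertices are joined by many disjoint short paths, then an edge between them barely changes the distribution of their propagation time, as measured in total variation.

That example concerns one edge in a special position. In this paper, we ask whether a network can be designed to avoid the obstruction. How large can the sum of these total variation distances over all edges be? The designer may exclude short cycles, use very unequal degrees, and let different edges operate on different time scales.

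The answer is governed by the edges that are shortest paths between their own endpoints. They form the *essential subgraph* of [4], which is also the observable part of the network in [5] and the smallest $1$-spanner in [6]. For a complete graph with random delays, there are $O(n\ln n)$ of them [7], [8]. With identically distributed exponential delays, their expected number in the complete graph is exactly $nH_{n-1}/2$, where $H_k$ is the $k$-th harmonic number; see [9] and [10, Lemma 3.5]. The closest work to ours is that of Frieze and Pegden [6]. For unit-rate exponential delays, they show that the number is $(\frac12+o(1))n\ln n$ with high probability in nearly regular graphs satisfying degree and expansion conditions. To our knowledge, the maximum over all graphs has not been determined.

We obtain the following results.

(i) We find the asymptotic maximum over all graphs, for every continuous delay distribution with a finite positive derivative at zero. The maximum is the same for the expected number of visible edges and for the sum of total variation distances.

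(ii) We remove all assumptions on the graph and on the rates from the $1$-spanner upper bound of [6].

(iii) We prove a spectral criterion, with a sharp threshold, for some edge of a prescribed class to have a fast detour.

Two of our tools have precedents. Excluding short cycles by considering their longest edge is the spanner argument of Althöfer et al. [11]. It readily gives the order $n\ln n$ for exponential delays, but not the constant. Second moments of path counts, with special treatment of the two ends, were used on the hypercube by Fill and Pemantle [12].

Section II describes the model, and Section III states the main theorem and its consequences. Section IV develops the exponential case, to which the general case reduces. Section V concludes, and the longer proofs are in the appendices.

## II. Graph Model

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices. Each edge $e$ has a rate $w_e>0$ and a random delay $\xi_e$.

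**Assumption 1.** The delays are independent, and $\mathbb P(\xi_e\le t)=F(w_et)$. Here $F$ is a fixed continuous distribution function with $F(t)/t\to1$ as $t\downarrow0$.

Any finite positive value of $F'(0)$ can be absorbed into the rates. We set
$$\kappa=\sup_{t>0}F(t)/t\in[1,\infty).$$
The network is *exponential* if $F(t)=1-e^{-t}$.

The *propagation time* $X_{u,v}$ is the least total delay of a path from $u$ to $v$. A *cascade* from $u$ is the collection $(X_{u,v})_{v\in V}$. For an edge $e=uv$, the *detour time* $Y_e$ is the propagation time from $u$ to $v$ in $G-e$, which is infinite if $e$ is a bridge. It is independent of $\xi_e$, and $X_{u,v}=\min(\xi_e,Y_e)$.

All asymptotic statements are as $n\to\infty$, uniformly over graphs and rates.

## III. Visible Edges

**Definition 1.** An edge $e=uv$ is *visible* if $\xi_e<Y_e$. We write $N$ for the number of visible edges, and $D_e$ for the total variation distance between the distributions of $X_{u,v}$ and $Y_e$.

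The quantity $D_e$ is the one estimated in [3, Example 2]. Deleting an edge that is not visible changes no propagation time. Hence, for every $t>0$,
$$F(w_et)\,\mathbb P(Y_e>t)\le D_e\le \mathbb P(e\text{ is visible})=\mathbb E F(w_eY_e),\tag{1}$$
where the left side equals $\mathbb P(X_{u,v}\le t)-\mathbb P(Y_e\le t)$.

**Theorem 1.** Under Assumption 1, the following hold.

(a) For every graph and all rates,
$$\sum_{e\in E}D_e\le \mathbb EN\le\Big(\frac\kappa2+o(1)\Big)n\ln n.$$

(b) There are connected graphs with all rates equal to $1$ for which $\sum_eD_e\ge(\frac\kappa2-o(1))n\ln n$.

(c) For the complete graph with unit rates, both $\sum_e D_e$ and $\mathbb EN$ equal $(\frac12+o(1))n\ln n$. It is therefore asymptotically extremal if and only if $\kappa=1$.

(d) For exponential networks and every fixed $\epsilon>0$, we have $\mathbb P\big(N>(\frac12+\epsilon)n\ln n\big)=o(1)$.

*Proof:* See Appendix A. ∎

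The value in (c) is essentially known [9] and is included for comparison.

**Example 1.** A bounded nonincreasing density, such as an exponential density or the uniform density on $[0,1]$, has $\kappa=1$. The normal distribution $\mathcal N(1,0.5^2)$ conditioned to be positive has $\kappa\approx5.1$. For this distribution, the graphs in (b), whose average degree is of order $\ln n$, have about five times as many visible edges as the complete graph.

Let $\deg_{\rm ave}=2|E|/n$.

**Corollary 1.**

(a) For at least half of the edges $e$, the distributions of $s$ independent cascades in $G$ and in $G-e$ are within total variation distance $(2\kappa+o(1))\,s\ln n/\deg_{\rm ave}$. The sources may be chosen depending on $e$.

(b) In a connected exponential network,
$$n-1\le\sum_{uv\in E}w_{uv}\,\mathbb EX_{u,v}\le\Big(\frac12+o(1)\Big)n\ln n.$$
Trees attain the lower bound, and complete graphs with equal rates attain the upper bound.

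*Proof:* (a) The distance is at most $s\,\mathbb P(e\text{ is visible})$. Apply Theorem 1(a) and Markov's inequality over the edges.

(b) Conditioning on $Y_e$ gives $w_e\mathbb E\min(\xi_e,Y_e)=\mathbb E(1-e^{-w_eY_e})$, so the sum equals $\mathbb EN$. The visible edges almost surely connect $V$, so $N\ge n-1$. ∎

Foster's theorem [13] says that the sum in (b) equals $n-1$ when mean propagation times are replaced by effective resistances. Lyons, Pemantle and Peres [14] showed that mean propagation times are at least the effective resistances. Part (b) is the sharp reverse comparison on average over the edges.

## IV. The Case of Exponential Delays

All networks in this section are exponential. We fix $\delta\in(0,\frac12)$ and $L\ge1$.

### A. Detour quantiles

**Definition 2.** For an edge $e$, let
$$q_e=\inf\{t:\mathbb P(Y_e>t)\le\delta\},\qquad d_e=\min(q_e,L/w_e),\qquad \nu_e=w_ed_e\le L.$$
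We call $d_e$ the *scale* of $e$ and $\nu_e$ its *mass*. The mass $\nu(E')$ of a set of edges is the sum of their masses.

**Lemma 1.** For every edge, $\mathbb P(Y_e\le\delta d_e/8)\le1/8$. If $q_e<\infty$, then
$$\mathbb E(Y_e-q_e)_+\le\frac{\delta q_e}{1-\delta},\qquad \mathbb EY_e\le\frac{q_e}{1-\delta}.$$

*Proof:* See Appendix B. ∎

The central estimate of the paper is the following.

**Theorem 2.** For fixed $\delta$ and $L$, every exponential network satisfies
$$\sum_{e\in E}\min(L,w_eq_e)\le\Big(\frac12+o(1)\Big)n\ln n.$$

*Proof:* See Appendix D, which uses the results of the next two subsections. ∎

### B. One time scale at each vertex

The scales of different edges may be arbitrarily far apart. We first show that, after discarding little mass, the edges at any one vertex have comparable scales.

Fix $\gamma\in(0,1)$, and put
$$M=\lceil n^\gamma\rceil,\qquad R=\max\big(96\lceil2/\gamma\rceil/\delta,\ 8L\big).$$
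Let $r_x\in(0,\infty]$ be a median of the time that a cascade from $x$ takes to infect $M$ vertices.

**Definition 3.** An edge $e$ is *early* if $d_e<r_x$ for one of its endpoints $x$. It is *late* if $d_e>Rr_x$ for one of its endpoints $x$.

**Lemma 2.** For large $n$, the early edges have mass at most $400\gamma\delta^{-1}n\ln n$.

**Lemma 3.** For large $n$, the late edges have mass at most $40Rn$.

*Proofs:* See Appendix B. ∎

### C. A spectral criterion

Write $\lambda(A)$ for the largest eigenvalue of a symmetric matrix $A$.

**Proposition 1.** Fix $\epsilon,\eta\in(0,1)$ and $K\ge1$, and let $n$ be large. Let $A$ be a symmetric matrix of order at most $2n$, with zero diagonal, entries in $[0,L]$ and row sums at most $K\ln n$. Let $B$ be obtained from $A$ by replacing a symmetric set of entries with zeros. Suppose that
$$\lambda(A)\ge(1+\epsilon)\ln n,\qquad \lambda(A)-\lambda(A-B)\ge\eta\ln n.$$
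Then the exponential network with rate matrix $A$ has an edge $e=xy$ with $B(x,y)>0$ and $q_e<1$.

*Proof:* See Appendix C. ∎

The complete graph shows that $1+\epsilon$ cannot be replaced by $1-\epsilon$. In the application, $B$ consists of the edges of largest scale. The detour may use edges of smaller scale, but a contradiction arises only if the edge that it bypasses belongs to $B$.

## V. Conclusion

We have determined, to first order, how many edges of a network can be visible to information cascades. The obstruction observed in [3] affects almost all edges of every network with $\deg_{\rm ave}\gg\ln n$, even one with no short cycles.

Two questions remain open. The first is whether $\mathbb EN\le nH_{n-1}/2$ holds exactly for all exponential networks. The second is to find the sharp constant when $F(t)\sim t^\beta$ at zero with $\beta\ne1$, as for Rayleigh delays.

## Appendix A. Proof of Theorem 1

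We use Lemma 1 and Theorem 2, whose proofs do not depend on this appendix.

(a) Since $F(t)\le\kappa\min(1,t)$, by (1) it suffices to prove
$$\sum_e\mathbb E\min(1,w_eY_e)\le\Big(\frac12+o(1)\Big)n\ln n.\tag{2}$$

Fix $\delta\in(0,\frac12)$. Choose $L\ge1$ so that $F(t)\ge(1-\delta)t$ on $[0,1/L]$, and put $p=(1-\delta)/L$. Let $O$ contain each edge independently with probability $p$. Let $\tilde\xi_e$ be an independent exponential variable of rate $Lw_e$ if $e\in O$, and infinite otherwise. Then
$$\mathbb P(\tilde\xi_e\le t)=p(1-e^{-Lw_et})\le(1-\delta)\min(w_et,1/L)\le F(w_et).$$
Thus $Y_e$ is stochastically smaller than the detour time $\tilde Y_e$ for the new delays.

For every $e\in E$, let $q_e$ be the quantile of Definition 2 for the conditional distribution of $\tilde Y_e$ given $O$. Put $u_e=\min(1,w_eq_e)$. Theorem 2, applied to $(V,O)$ with rates $Lw_e$, gives
$$L\sum_{e\in O}u_e\le\Big(\frac12+o(1)\Big)n\ln n$$
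for every $O$. The variable $u_e$ depends only on $O\setminus\{e\}$, so the expectation of the left side is $(1-\delta)\sum_{e\in E}\mathbb Eu_e$.

By Lemma 1, $\mathbb E[\min(1,w_e\tilde Y_e)\mid O]\le u_e/(1-\delta)$. We obtain (2) with an extra factor $(1-\delta)^{-2}$, and $\delta$ is arbitrary.

(b) Fix $t>0$ and $\delta\in(0,1)$. Take the random graph $G(n,p)$ with $npt=(1-\delta)\ln n$ and unit rates. Put $s=(1-\delta/2)(\ln n)/t$, which tends to infinity. For a delay $\xi$, dominated convergence gives
$$s\,\mathbb Ee^{-s\xi}=\int_0^\infty e^{-z}\,sF(z/s)\,dz\to1.$$
Hence $np\,\mathbb Ee^{-s\xi}\to(1-\delta)/(1-\delta/2)<1$.

The probability that two given vertices are joined by a path with at least two edges and total delay at most $t$ is therefore at most
$$\sum_{k\ge2}n^{k-1}p^ke^{st}(\mathbb Ee^{-s\xi})^k=O(n^{-\delta/2}).$$
This event is independent of whether the two vertices are adjacent. By (1), the mean of $\sum_eD_e$ over the random graph is at least
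$$(1-o(1))\binom n2pF(t)=(1-\delta-o(1))\,\frac{F(t)}{t}\cdot\frac{n\ln n}2.$$
Some graph attains this bound. Joining its components by bridges does not change the existing $D_e$. Finally, let $\delta\to0$ and let $F(t)/t$ approach $\kappa$.

(c) The calculation in (b) also applies with $p=1$ and $t=(1-\delta)(\ln n)/n$, and gives the lower bound.

For the upper bound, choose $t_1\in(0,1]$ with $F(t)\le(1+\delta)t$ on $[0,t_1]$. Considering the $n-2$ detours with two edges, we get
$$\mathbb EF(Y_e)\le(1+\delta)\,\mathbb E\min(1,Y_e)+\big(1-F(t_1/2)^2\big)^{n-2}.$$
Now sum over $e$ and use (2).

(d) Use Definition 2 with $L=1$. Mark $e$ if $w_eq_e>1$ or $\xi_e\le q_e$. Edges are marked independently, each with probability at most $\nu_e$. By Theorem 2 and Chebyshev's inequality, at most $\frac12(1+\epsilon)n\ln n$ edges are marked, with probability $1-o(1)$.

An unmarked visible edge satisfies $w_eq_e\le 1$ and $q_e<\xi_e<Y_e$. This has probability at most $w_e\mathbb E(Y_e-q_e)_+\le2\delta\nu_e$. By Markov's inequality, there are more than $\frac\epsilon2n\ln n$ such edges with probability at most $2\delta/\epsilon+o(1)$. Let $\delta\to0$. ∎

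## Appendix B. Proofs of the Lemmas in Section IV

We use two standard facts.

*Arrow representation.* For each edge $uv$, place *arrows* from $u$ to $v$, and from $v$ to $u$, at the times of independent Poisson processes of rate $w_{uv}$. A *chain* is a sequence of arrows with increasing times, each starting at the vertex where the previous one ends. The first time by which a chain leads from $y$ to $x$ has the distribution of $X_{y,x}$. Indeed, in both descriptions the infected set $S$ is a Markov chain that acquires a new vertex $v$ at rate $\sum_{u\in S}w_{uv}$.

*Moore bound.* A multigraph on $a$ vertices with no cycle of length at most $2k$ has at most $a^{1+1/k}+a$ edges. Loops and double edges count as cycles.

**Proof of Lemma 1.** The statement is trivial for a bridge, so suppose that $e$ is not one. If there is no chain between the endpoints in $G-e$ during $[0,s+t]$, then there is none during $[0,s]$ and none during $(s,s+t]$. Hence
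$$\mathbb P(Y_e>s+t)\le\mathbb P(Y_e>s)\,\mathbb P(Y_e>t).$$
In particular $\mathbb P(Y_e>jq_e)\le\delta^j$, which gives both bounds on expectations.

Similarly, $\mathbb EY_e\le t/\mathbb P(Y_e\le t)$ for all $t>0$. Since $\mathbb EY_e\ge\delta q_e\ge\delta d_e$, taking $t=\delta d_e/8$ proves the first claim. ∎

**Proof of Lemma 2.** Let $k=\lceil\log_2M\rceil$. For each early edge $e$, fix an endpoint $x_e$ with $d_e<r_{x_e}$. Let $H$ be the set of early edges such that:

1. $\xi_e\le\delta d_e/(16k)$;
2. $Y_e>\delta d_e/8$;
3. in $G-e$, fewer than $M$ vertices are within time $d_e$ of $x_e$.

Condition 3 has probability at least $1/2$. By Lemma 1, conditions 2 and 3 hold together with probability at least $1/4$. They are independent of condition 1, which has probability at least $\delta\nu_e/(32k)$ for large $n$. Thus
$$\mathbb P(e\in H)\ge\frac{\delta\nu_e}{128k}.$$

The graph $H$ has no cycle of length at most $2k$. On such a cycle, an edge $e$ of largest scale would have $Y_e<\delta d_e/8$.

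Suppose that $|H|>2n$. Then $H$ has a nonempty subgraph of minimum degree at least $3$. Let $e$ be an edge of largest scale in that subgraph. The subgraph contains at least $2^k\ge M$ non-backtracking walks of length $k$ that start at $x_e$ with an edge other than $e$. As there are no short cycles, these walks are paths with distinct endpoints, and they avoid $e$. Each has total delay at most $\delta d_e/16$, contradicting condition 3.

Therefore $|H|\le2n$, and the early edges have mass at most $256kn/\delta$. Finally, $k\le1.5\gamma\ln n$ for large $n$. ∎

**Proof of Lemma 3.** Let $k=\lceil2/\gamma\rceil$. Write each late edge as $e=x_ey_e$ with $r_{x_e}<d_e/R$. Let $H$ be the set of late edges such that:

1. $d_e/R<\xi_e\le2d_e/R$;
2. $Y_e>\delta d_e/8$;
3. in $G-e$, at least $M$ vertices are within time $r_{x_e}$ of $x_e$.

Since $\mathbb P(\xi_e\le r_{x_e})\le L/R\le1/8$, condition 3 has probability at least $3/8$. Conditions 2 and 3 therefore hold together with probability at least $1/4$. Condition 1 is independent of them and has probability at least $\nu_e/(2R)$. Thus $\mathbb P(e\in H)\ge\nu_e/(8R)$, and it suffices to show that $|H|\le5n$.

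Fix the delays. Consider those balls $\{z:X_{x,z}\le r_x\}$ that contain at least $M$ vertices. A random sample of $\lceil(n/M)\ln n\rceil+1$ vertices meets all of them with positive probability. So some set $\Gamma$ with $|\Gamma|\le n^{1-\gamma/2}$ meets them all. For each such ball, with center $x$, choose $c(x)\in\Gamma$ in it.

Form a bipartite multigraph on disjoint copies of $V$ and $\Gamma$ by joining $y_e$ to $c(x_e)$ for each $e\in H$. We claim that it has no cycle of length at most $4k$.

Otherwise, let $e$ have the largest scale on such a cycle. For every $f$ on the cycle, including $e$, a fastest path in $G$ from $x_f$ to $c(x_f)$ has delay at most $r_{x_f}<d_e/R<\xi_e$. It therefore avoids $e$. These paths and the edges $f\ne e$ of the cycle join $y_e$ to $x_e$ in $G-e$. Their total delay is at most $12kd_e/R\le\delta d_e/8$, contradicting condition 2.

Now pair up the edges of the bipartite multigraph at each vertex of $V$, leaving at most one unpaired. Each pair defines an edge on $\Gamma$. The resulting multigraph has at least $(|H|-n)/2$ edges and, by the claim, no cycle of length at most $2k$. The Moore bound gives
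$$(|H|-n)/2\le|\Gamma|^{1+1/k}+|\Gamma|\le2n.\qquad∎$$

## Appendix C. Proof of Proposition 1

Write $\ell=\ln n$. We count chains made of blocks of $h$ arrows, in which the last arrow of each block lies on an edge of $B$. We choose the number of blocks just before the expected count between some pair of vertices first crosses a threshold. This choice controls the counts of all shorter chains.

By Stirling's formula, we can fix an odd $h\ge3$ with
$$\frac\eta2\cdot\frac{h^h}{h!}\ge56\,e^{h/(1+\epsilon/3)}.$$
Put $C=Kh$, $C_0=C^h$ and $C_1=4^hC_0$. Choose $\psi\in(0,1)$ and then $U\ge1$ so that
$$C_1^2\psi\le\frac1{28},\qquad C_0^2\Big(49C_1^4\psi+\frac1{\psi U}\Big)\le\frac\delta2.\tag{3}$$
None of these constants depends on $n$.

**Step 1: the block matrix.** Let
$$\Delta=\frac h{(1+\epsilon)\ell},\qquad P=\frac{\Delta^h}{h!}A^{h-1}B,$$
and let $a_j$ be the largest entry of $P^j$.

The entries of $\Delta A$ are at most $CL/\ell$, and its row and column sums are at most $C$. Multiplying a nonnegative matrix on either side by $\Delta A$ or $\Delta B$ thus increases its largest entry by a factor of at most $C$. In particular,
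$$a_{j+1}\le C_0a_j,\qquad a_j\le C_0^jL/\ell\qquad(j\ge1).\tag{4}$$

Let $\phi$ be a unit eigenvector of $A$ for $\lambda(A)$. Then $\phi^TB\phi\ge\lambda(A)-\lambda(A-B)\ge\eta\ell$. The matrix $A^{h-1}B$ has the same eigenvalues as the symmetric matrix $A^{(h-1)/2}BA^{(h-1)/2}$. Testing the latter on $\phi$ shows that the spectral radius of $P$ is at least
$$\frac{\Delta^h}{h!}\lambda(A)^{h-1}\eta\ell\ge56\,e^{h/(1+\epsilon/3)}.$$
The spectral radius of $P^j$ is at most $2na_j$. Hence $a_j\ge56^j$ whenever $jh\ge(1+\epsilon/3)\ln(2n)$.

**Step 2: the choice of edge.** Put $g(j)=j^{-2}$. Let $m^*$ be the least $j\ge1$ with $a_j\ge\psi56^jg(j)$. It exists by Step 1, and $m^*\to\infty$ by (4). Let $m$ be the odd member of $\{m^*-1,m^*-2\}$. For large $n$, we have $m\ge3$ and
$$m\Delta\le\frac{1+\epsilon/2}{1+\epsilon},\qquad a_j<\psi56^jg(j)\quad(1\le j\le m).\tag{5}$$

Because $m$ and $h$ are odd, $BP^m$ is a positive multiple of $QQ^T$, where
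$$Q=(BA^{h-1})^{(m-1)/2}BA^{(h-1)/2}.$$
It is thus positive semidefinite, and its largest entry lies on the diagonal, say at $(x,x)$.

Among the vertices $y$ with $B(x,y)>0$, choose one that maximizes $b=P^m(y,x)$. Every entry of $BP^m$ is then at most
$$\sum_zB(x,z)P^m(z,x)\le K\ell b.$$
Since $P^{m+1}=(\Delta^h/h!)A^{h-1}BP^m$, we get $a_{m+1}\le C_0b$. Then $a_{m^*}\le C_0^2b$ by (4). Using $m<m^*\le2m$, we conclude that
$$b\ge C_0^{-2}\psi\,56^mg(m).\tag{6}$$
We will show that $e=xy$ is the required edge.

**Step 3: routes.** Starting at time $0$, take $m$ consecutive time intervals, called *blocks*. The first and last have length $U\Delta$, and the others have length $\Delta$. By (5), their total length $T$ is less than $1$ for large $n$.

A *route* is a chain from $y$ to $x$ with exactly $h$ arrows in each block, the last of which lies on an edge of $B$. Vertices and edges may repeat. The number $Z$ of routes satisfies
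$$\mathbb EZ=U^{2h}b.$$

Let $\mu$ be the intensity measure of routes, whose total mass is $\mathbb EZ$. Classifying pairs of routes by their common arrows, the multivariate Mecke equation for Poisson processes [15, Theorem 4.4] gives
$$\mathbb EZ^2=\int\sum_{S\subseteq\pi}z(S)\,\mu(d\pi).\tag{7}$$
Here $z(S)$ is the expected number of routes made of all the prescribed arrows in $S$ together with arrows of the Poisson processes. We call the latter arrows *new*. Note that $z(\emptyset)=\mathbb EZ$.

**Step 4: the second moment.** Fix a route $\pi$ and a nonempty $S\subseteq\pi$. Call a block *free*, *partial* or *full* according as $S$ contains none, some but not all, or all of the arrows of $\pi$ in it. A *run* is a maximal interval of free blocks.

To bound $z(S)$, first specify the positions that the arrows of $S$ occupy in the second route. There are at most $2^h$ choices in each partial block. The new arrows then form maximal consecutive *strings*. Each string has both end vertices prescribed and contains at most one run.

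Integrate over the times of the new arrows and sum over their vertices. Each new arrow in the first or last block contributes a factor $U$, which we set aside. A string then contributes at most an entry of a matrix product. This product has a factor $P$ for each free block and a factor $\Delta A$ for each arrow in a partial block. By Step 1:

- a string with a run of $j$ blocks and $i$ further arrows contributes at most $C^ia_j$;
- a string with no run and $i\ge1$ arrows contributes at most $C^iL/\ell$.

A string of the second kind meets at most two blocks. Every partial block that is not adjacent to a run meets such a string, so we may assign it a factor $(L/\ell)^{1/2}$.

Now sum over all $S$ with a given set of free blocks. In each remaining block, there is one way to be full and there are at most $2^h$ ways to be partial. If the block is not adjacent to a run, it contributes at most $1+C_1(L/\ell)^{1/2}\le2$ for large $n$. Otherwise it contributes at most $1+C_1\le2C_1$. Each run is adjacent to at most two blocks, so the sum is at most
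$$U^\alpha\,2^{\#\{\text{non-free blocks}\}}\prod_{\text{runs}}C_1^2a_j.\tag{8}$$
Here $j$ is the length of the run. The exponent $\alpha$ is $2h$ if the first and last blocks are both free, and $2h-1$ otherwise.

It remains to sum over the patterns of free and non-free blocks. Divide (8) by $U^\alpha56^m$ and use (5). Each non-free block then has weight $1/28$, and each run of length $j$ has weight at most $C_1^2\psi g(j)\le g(j)/28$. For convolution on the positive integers,
$$(g*g)(i)\le\frac2{i^2}\sum_{j=1}^{i-1}\Big(\frac1{j^2}+\frac1{(i-j)^2}\Big)\le7g(i).$$
A pattern is a sequence of runs and single non-free blocks. The total weight of all patterns on $i$ blocks is therefore at most
$$\sum_{k\ge1}(g/14)^{*k}(i)\le g(i).$$

A pattern with $\alpha=2h$ begins and ends with two different runs, since $S\ne\emptyset$. These patterns have total weight at most
$$(C_1^2\psi)^2(g*g*g)(m)\le49C_1^4\psi^2g(m).$$
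Combining these bounds with (6) and (3), we obtain
$$\sum_{S\ne\emptyset}z(S)\le U^{2h}56^mg(m)\Big(\frac1U+49C_1^4\psi^2\Big)\le\frac\delta2\,\mathbb EZ.$$
By (7), $\mathbb EZ^2\le(1+\delta/2)(\mathbb EZ)^2$.

**Step 5: avoiding the edge $e$.** To count routes that use $e$, specify the block, position and direction of an arrow on $e$. With $a_0=1$, their expected number is at most
$$U^{2h}\,2hC_0\frac L\ell\sum_{j=1}^ma_{j-1}a_{m-j}.$$
By (5), the sum is at most $9\cdot56^{m-1}g(m-1)\le56^mg(m)$. By (6), the expected number is $o(\mathbb EZ)$.

Let $Z'$ count the routes that avoid $e$. For large $n$, the Cauchy–Schwarz inequality gives
$$\mathbb P(Y_e\le T)\ge\mathbb P(Z'>0)\ge\frac{(\mathbb EZ')^2}{\mathbb EZ^2}\ge\frac{1-o(1)}{1+\delta/2}\ge1-\delta.$$
Hence $q_e\le T<1$. ∎

## Appendix D. Proof of Theorem 2

Write $\ell=\ln n$ and fix $\epsilon\in(0,1/8)$. Suppose that $n$ is large and $2\nu(E)\ge(1+8\epsilon)n\ell$. We derive a contradiction. All constants below depend only on $\epsilon$, $\delta$ and $L$.

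**Step 1: a bounded range of scales.** Take $\gamma=\epsilon\delta/1600$, and let $E'$ consist of the edges that are neither early nor late. By Lemmas 2 and 3,
$$2\nu(E')\ge(1+7\epsilon)n\ell.$$
Every $e\in E'$ satisfies $r_x\le d_e\le Rr_x$ at both endpoints.

Choose $W>0$ with $W/(W+\ln R)\ge(1+6\epsilon)/(1+7\epsilon)$. For real $s$, define
$$E_s=\{e\in E':s\le\ln d_e\le s+W\},\qquad V_s=\{x:s-\ln R\le\ln r_x\le s+W\}.$$
The edges of $E_s$ have both endpoints in $V_s$. Moreover,
$$\int\nu(E_s)\,ds=W\nu(E'),\qquad\int|V_s|\,ds\le(W+\ln R)n.$$
Thus some $s$ has $V_s\ne\emptyset$ and $2\nu(E_s)/|V_s|\ge(1+6\epsilon)\ell$. Since each mass is at most $L$, we can delete edges from $E_s$ until this ratio lies between $(1+5\epsilon)\ell$ and $2\ell$.

**Step 2: bounded degrees.** Choose $K\ge3$ with $(1+5\epsilon)/(1+3/K)\ge1+4\epsilon$. Split each vertex of $V_s$ into copies, distributing its edges greedily so that each copy has incident mass at most $K\ell$.

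A vertex with incident mass $a$ needs at most $1+a/(K\ell-L)$ copies. The split graph therefore has at most $(1+3/K)|V_s|\le2n$ vertices. Its matrix of masses has average row sum at least $(1+4\epsilon)\ell$, so its largest eigenvalue is at least $(1+4\epsilon)\ell$.

**Step 3: the choice of a top scale.** Say that an edge has *level* $j$ if
$$e^s(1+\epsilon)^{j-1}\le d_e<e^s(1+\epsilon)^j.$$
There are at most $J=\lfloor W/\ln(1+\epsilon)\rfloor+1$ levels. Let $A_j$ be the matrix of masses of the edges of level at most $j$ in the split graph.

The sequence $\lambda(A_j)$ is nondecreasing, with $\lambda(A_0)=0$ and $\lambda(A_J)\ge(1+4\epsilon)\ell$. Hence some $j$ satisfies
$$\lambda(A_j)\ge(1+3\epsilon)\ell,\qquad\lambda(A_j)-\lambda(A_{j-1})\ge\epsilon\ell/J.$$
Proposition 1 now applies with
$$A=\frac{A_j}{1+\epsilon},\qquad B=\frac{A_j-A_{j-1}}{1+\epsilon},\qquad\eta=\frac\epsilon{2J}.$$
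Put $\tau=e^s(1+\epsilon)^{j-1}$. After rescaling time, the proposition provides an edge $e$ of level $j$ whose detour quantile in the network with rates $A/\tau$ is less than $\tau$.

Every edge $f$ of that network has original rate
$$w_f=\frac{\nu_f}{d_f}\ge\frac{\nu_f}{(1+\epsilon)\tau},$$
and the right side is its rate in $A/\tau$. Restoring the original rates, identifying the copies of each vertex, and restoring the deleted edges can only decrease the detour time of $e$. Thus $q_e<\tau$ in $G$. But $e$ has level $j$, so $q_e\ge d_e\ge\tau$. This contradiction proves the theorem. ∎
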